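# HOW DICTATORIAL IS ROBUST AGGREGATION? SHARP BOUNDS FOR DICTATORS AND COMMITTEES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mudekereza (2025) shows that a planner with an entropic concern for misspecification, who admits every mixture of individuals' beliefs, evaluates each policy by one individual's belief. We determine how far this result extends on finite state spaces. Among $\phi$-divergences, with at least three states, only relative entropy yields dictatorship at all levels of concern, but two individuals always suffice. For general penalties satisfying the data-processing inequality, every individual can be indispensable. Nevertheless, a dictator chosen for the policy reproduces its value within a fraction $(1-1/r)^r$ of its utility range, where $r$ is the smaller of the number of individuals and the number of states minus one. A committee of $k$ does so within $1/m(k)$, where $m(k)$ is the expected number of uniform draws from $[0,1]$ needed for their sum to exceed $k$. The first constant is sharp for every $r$, and the second is sharp over societies and state spaces of unrestricted size. If the worst case inflates probabilities by at most a factor $K\ge2$, the sharp order is $\min\{1/k,\log(1+K)/k^2\}$.

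*Keywords*: belief aggregation, misspecification, dictatorship, data processing, lower bounds

> *Since all models are wrong the scientist must be alert to what is importantly wrong.* — Box (1976)

## 1. Introduction

A regulator consults several advisors about a new technology. One warns of a mild and fairly likely harm, another of a severe and unlikely one, and a third of a remote catastrophe. The regulator regards every weighted average of their beliefs as plausible, and she also suspects that all of these beliefs are wrong. How many advisors affect her evaluation of a policy?

Mudekereza (2025, Proposition 2) answers "one" when departures from plausible beliefs are penalized by relative entropy. The convex hull of individuals' beliefs then gives the same welfare as their union, so each policy has a *probability dictator*. His framework permits many other penalties. We ask how much of this conclusion is due to robustness and how much is due to entropy.

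Fix a policy, and allow the planner to mix the beliefs of at most $k$ individuals. The *committee gap* $G_k$ is the resulting overstatement of welfare, as a fraction of the policy's utility range. Mudekereza's result is $G_1=0$ for entropy. We study *monotone* penalties, which never increase when the state is garbled, on a finite state space $S$ with $n$ individuals.

- *Dictators.* Let $r=\min\{n,|S|-1\}$. Theorem 1 shows that the supremum of $G_1$ is exactly $(1-1/r)^r$. It also constructs planners whose worst-case belief must mix $r$ individuals.
- *Committees.* Theorem 2 shows that the supremum of $G_k$, over all $n$ and $S$, is exactly $1/m(k)$. The first two values are $1/e$ and $1/(e^2-e)$, and the sequence is asymptotic to $1/(2k)$. Theorem 3 gives the sharp order when worst-case likelihood ratios are bounded.
- *Divergences.* Theorem 4 shows that $G_2=0$ for every $\phi$-divergence and that the supremum of $G_1$ in this class is $1/4$. With at least three states and two individuals, only entropy has $G_1=0$ for all policies, beliefs, and levels of concern.

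All the lower bounds use jointly convex penalties and individuals with a single belief each. Thus a planner who is averse to mixing models, in the sense of Mudekereza's Axiom 2, can need every advisor. Yet a few advisors always approximate her evaluation if her penalty is monotone.

— *Related Work*: The criterion is due to Cerreia-Vioglio, Hansen, Maccheroni and Marinacci (2021). They observe that mixing models can lower its value and that the entropic criterion is neutral to mixing. We give sharp bounds on this effect.

Zhu and Fukushima (2009) study worst-case expected shortfall over mixtures. Mao, Wang and Wu (2023) compare the worst single model with a stochastically dominant aggregate. They give conditions for equality and an example of a strict gap. Tatlı et al. (2025) study the optimality of mixtures in risk-sensitive bandits. So it is known that mixing can matter. To our knowledge, the sharp bounds here are new.

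Several ingredients have precedents. Lacker (2018) links data processing to law-invariant risk measures, and our Lemma 1 is a finite-state counterpart of Kusuoka's (2001) representation. Our examples approximate Yaari's (1987) rank-dependent criteria. The one-dimensional problem to which we reduce Theorem 2 is the inspection game solved by Diamond (1982), so its value is his; we include a proof. Its one-inspection case also underlies the $1/e$ regret bound of Bergemann and Schlag (2008). The weights in Lemma 2 are inspired by one-way trading (El-Yaniv et al., 2001). Theorem 4(iii) is a three-state version of the known special status of exponential utility among optimized certainty equivalents (compare Ben-Tal and Teboulle, 2007; Weber, 2006).

— *Organization*: Section 2 sets out the model. Sections 3–5 treat dictators, committees, and divergences. Section 6 applies the bounds to policy choice, and Section 7 discusses their scope. Appendix A develops the tools, and Appendix B proves the theorems.

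## 2. Framework

### 2.1 Individuals and Social Planner

The state space $S$ is finite, with $|S|\ge2$, and $\Delta$ is its probability simplex. A policy is a map $f:S\to X$ into a convex set of outcomes. Social utility $u_0:X\to\mathbb R$ is affine and nonconstant. Individual $i\in\{1,\dots,n\}$ has a nonempty compact convex set of beliefs $P_i\subseteq\Delta$.

A *penalty* is a lower semicontinuous function $c:\Delta\times\Delta\to[0,\infty]$ that is convex in its first argument and vanishes exactly on the diagonal. For a compact set $Q$ of structured models, welfare is
$$V(f|Q)=\min_{q\in Q}\min_{p\in\Delta}\big\{\mathbb E_p[u_0(f)]+c(p,q)\big\}.\tag{1}$$
As in Mudekereza's Desideratum 2, the planner uses $C=\operatorname{co}(\bigcup_iP_i)$. A minimizer $(\bar p,\bar q)$ of (1) with $Q=C$ is a *worst-case pair*.

**Definition 1.** A penalty is *monotone* if $c(p\Gamma,q\Gamma)\le c(p,q)$ for all $p,q\in\Delta$ and every stochastic matrix $\Gamma$ on $S$.

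This is the data-processing inequality. It holds for total variation and for the penalties $\lambda D_\phi$ with $\lambda\in(0,\infty)$. Here $D_\phi(p\|q)=\mathbb E_q[\phi(p/q)]$ if $p\ll q$, and it is infinite otherwise. Throughout, $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly convex, with $\phi(1)=0$ and $\phi(t)/t\to\infty$. Relative entropy $R$ corresponds to $\phi(t)=t\log t-t+1$.

### 2.2 Committees

The beliefs available to committees of at most $k$ individuals form the compact set
$$C_k=\bigcup_{1\le|J|\le k}\operatorname{co}\Big(\bigcup_{i\in J}P_i\Big).$$
The *stakes* of a policy are $\sigma(f)=\max_su_0(f(s))-\min_su_0(f(s))$.

**Definition 2.** For a policy with positive stakes, the *committee gap* is
$$G_k=\frac{V(f|C_k)-V(f|C)}{\sigma(f)}\in[0,1].$$

The committee may depend on the policy, as Mudekereza's dictator does. A *problem* specifies the states, beliefs, utility, penalty, and policy. We call it *simple* if each $P_i$ is a singleton and the penalty is monotone and jointly convex.

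## 3. Part I: Dictators

**Theorem 1.** *Fix $n$ and $S$, and let $r=\min\{n,|S|-1\}$.*

*(i) Every problem with a monotone penalty satisfies*
$$G_1\le\Big(1-\frac1r\Big)^r\qquad\text{and}\qquad G_r=0.$$

*(ii) If $r\ge2$, then for every $\varepsilon>0$ there is a simple problem with these $n$ and $S$ in which $G_1>(1-1/r)^r-\varepsilon$ and $G_{r-1}>0$.*

The bound is $0$, $1/4$, and $8/27$ for $r=1,2,3$, and it increases to $1/e$. When $|S|>n$, part (ii) gives a planner for whom every worst-case mixture puts positive weight on every individual.

— *Interpretation*: The extremal society is the one in the Introduction. Each advisor warns of one harm, and more severe harms are much rarer. The planner gives substantial weight to each order of magnitude of probability. Averaging divides the probability of each harm by $n$, which she hardly notices. Dropping an advisor removes a harm altogether.

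## 4. Part II: Committees

### 4.1 The Exact Constant

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. For $x\ge0$, define
$$m(x)=\mathbb E\big[\min\{N:U_1+\dots+U_N>x\}\big].$$
Wald's identity gives $2k<m(k)<2k+2$.

**Theorem 2.** *For each $k\ge1$, every problem with a monotone penalty satisfies*
$$G_k\le\frac1{m(k)}.$$
*The supremum of $G_k$ over simple problems, with $n$ and $S$ unrestricted, equals $1/m(k)$.*

| $k$ | 1 | 2 | 3 |
|---|---|---|---|
| $m(k)$ | $e$ | $e^2-e$ | $e^3-2e^2+e/2$ |
| Sharp bound (rounded) | 0.368 | 0.214 | 0.150 |

Thus $1/(2\varepsilon)+O(1)$ committee members are sufficient for accuracy $\varepsilon$, and necessary in the worst case. For example, ten members always come within five percent of the stakes, however large the society.

### 4.2 The Role of Rare Events

The examples behind Theorem 2 inflate some probabilities enormously. The next result shows that this is unavoidable. A problem has *distortion at most $K$* if some worst-case pair satisfies $\bar p\le K\bar q$.

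**Theorem 3.** *Let $K\ge2$ and $k\ge1$, and put*
$$\tau=\min\Big\{\frac1k,\ \frac{\log(1+K)}{k^2}\Big\}.$$
*Every problem with a monotone penalty and distortion at most $K$ satisfies $G_k\le576\,\tau$. Some simple problem with $2k+1$ individuals and distortion at most $K$ satisfies $G_k\ge\tau/1500$.*

— *Interpretation*: For fixed $K$, the required committee size falls to order $\varepsilon^{-1/2}$. A gap of order $1/k$ requires likelihood ratios that are exponential in $k$.

## 5. Part III: Divergence Penalties

**Theorem 4.** *Let $c=\lambda D_\phi$.*

*(i) Every problem satisfies $G_2=0$ and $G_1\le1/4$.*

*(ii) The supremum of $G_1$ over these problems, with $\phi$ allowed to vary, is $1/4$. Two individuals and three states suffice to approach it.*

*(iii) Fix $\phi$, $u_0$, $n\ge2$, and $|S|\ge3$. Then $G_1=0$ for all $\lambda\in(0,\infty)$, all policies, and all belief profiles if and only if $D_\phi$ is a positive multiple of $R$.*

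So Mudekereza's dictatorship extends to every $\phi$-divergence once one individual is replaced by two.

**Example 1.** Take the Gini penalty $\phi(t)=(t-1)^2/2$ with $\lambda=1$. For utilities in $[0,1]$, welfare under a single belief is the mean minus half the variance. Advisor 1 thinks utility is $0$ or $1$ with equal probability. Advisor 2 is sure it is $3/8$. Each belief gives welfare $3/8$, while their average gives $3/8-1/512$.

## 6. Application: Policy Choice

Suppose a planner with a monotone penalty chooses $\hat f$ from a finite menu by maximizing $V(\cdot|C_k)$, and all stakes are at most $\sigma$. For every $f$ in the menu, Theorem 2 gives
$$V(\hat f|C)\ \ge\ V(\hat f|C_k)-\frac{\sigma}{m(k)}\ \ge\ V(f|C)-\frac{\sigma}{m(k)}.$$
This welfare guarantee is sharp even for two-policy menus. Take a nearly extremal policy $f$ and a constant policy whose utility is just below $V(f|C_k)$. The planner chooses $f$ and loses almost $\sigma(f)G_k$.

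## 7. Discussion and Conclusion

Monotonicity cannot be replaced by joint convexity.

**Example 2.** Let $n\ge2$ and $S=\{0,\dots,n\}$. Utility is $0$ in state $0$ and $1$ elsewhere, and individual $i$ is sure of state $i$. Set $c(p,q)=\varepsilon\|p-q\|_1$ if $p(0)\le q(0)+n\min_{i\ge1}q(i)$, and $c(p,q)=\infty$ otherwise. This penalty is jointly convex. Every proper committee gives welfare $1$, while the uniform mixture gives at most $2\varepsilon$. Hence $G_{n-1}\ge1-2\varepsilon$.

The number of individuals who matter therefore depends on the penalty. It is one for entropy, at most two for $\phi$-divergences, and up to $\min\{n,|S|-1\}$ for monotone penalties.

Our results concern a planner who uses the full convex hull. They do not address the other two desiderata in Mudekereza (2025). The extremal penalties vary with the size of the society and the desired accuracy. We have not determined the exact supremum of $G_k$ for fixed $r$ and $2\le k<r$.

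## Appendix A: Tools

Fix a policy and define its normalized loss
$$L(s)=\frac{\max_{s'}u_0(f(s'))-u_0(f(s))}{\sigma(f)}.$$
Its minimum is $0$ and its maximum is $1$. Replace $c$ by $c/\sigma(f)$, which preserves all our hypotheses, and put
$$\rho(q)=\max_p\{\mathbb E_p[L]-c(p,q)\},\qquad T_q(t)=q(L\ge t).$$
Then $\mathbb E_q[L]=\int_0^1T_q$ and
$$G_k=\max_C\rho-\max_{C_k}\rho.$$
In examples we take $X=[0,1]$, $u_0(x)=x$, and $f=1-L$.

Call $g:[0,1]\to[0,1]$ a *weighting function* if it is continuous, concave, and nondecreasing, with $g(0)=0$. Write
$$\rho_g(q)=\int_0^1g(T_q(t))\,dt.$$

### A.I: Reduction to One Dimension

**Lemma 1.** *Let $c$ be monotone and let $(\bar p,\bar q)$ be a worst-case pair. There is a piecewise linear weighting function $g$ such that*
$$\rho(\bar q)-\rho(q)\le\rho_g(\bar q)-\rho_g(q)\qquad\text{for all }q\in\Delta.$$
*If $\bar p\le K\bar q$, the slopes of $g$ are at most $K$.*

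*Proof.* Let $S_+$ be the support of $\bar q$. Cut $(0,1]$ into consecutive intervals $I(s)$, $s\in S_+$, of lengths $\bar q(s)$, in decreasing order of $\bar p(s)/\bar q(s)$. Let $g(0)=0$, and let $g$ have slope $\bar p(s)/\bar q(s)$ on $I(s)$. This is a weighting function. Since its largest slopes come first,
$$\bar p(A\cap S_+)\le g(\bar q(A))\qquad\text{for all }A\subseteq S.$$

Given $q$, cut $(0,1]$ into consecutive intervals $I_q(s)$ of lengths $q(s)$, in decreasing order of $L(s)$. Set $\Gamma(s,s')=|I(s)\cap I_q(s')|/\bar q(s)$ for $s\in S_+$, and $\Gamma(s,s)=1$ for $s\notin S_+$. Then $\bar q\Gamma=q$.

For $A=\{L\ge t\}$, the intervals $I_q(s)$ with $s\in A$ fill $(0,T_q(t)]$. Hence $(\bar p\Gamma)(A)=g(T_q(t))+\bar p(A\setminus S_+)$, and
$$\bar p(A)-(\bar p\Gamma)(A)\le g(T_{\bar q}(t))-g(T_q(t)).$$
Integrate over $t$. The claim follows because monotonicity gives $\rho(q)\ge\mathbb E_{\bar p\Gamma}[L]-c(\bar p,\bar q)$. ∎

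**Lemma 2.** *If $h_1,\dots,h_r:[0,1]\to[0,1]$ are nonincreasing, then*
$$\int_0^1\max_ih_i\le\max_i\int_0^1h_i+\Big(1-\frac1r\Big)^r.$$

*Proof.* The case $r=1$ is trivial. Otherwise let $\gamma=(1-1/r)^r$. Partition $(\gamma,1]$ into Borel sets $E_i$ such that $h_i$ attains the maximum on $E_i$. Put
$$W_i(t)=|E_i\cap[0,t]|,\qquad\pi_i=\max_{t\in[\gamma,1]}\frac{W_i(t)}t.$$
Then $W_i(t)\le\pi_it$ on $[0,1]$. Every superlevel set of $h_i$ is an initial interval, so integrating over levels gives $\int_{E_i}h_i\le\pi_i\int_0^1h_i$. Therefore
$$\int_0^1\max_ih_i\le\gamma+\sum_i\pi_i\int_0^1h_i.$$

It remains to show $\sum_i\pi_i\le1$. Let $x_i$ attain the maximum defining $\pi_i$, and relabel so that $x_0:=\gamma\le x_1\le\dots\le x_r$. The sets $E_i$ are disjoint, so $\sum_{i\le j}W_i(x_i)\le x_j-x_0$ for each $j$. Summation by parts against the nonincreasing positive sequence $1/x_i$, followed by the arithmetic–geometric mean inequality, gives
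$$\sum_i\pi_i\le\sum_i\frac{x_i-x_{i-1}}{x_i}\le r-r\Big(\frac\gamma{x_r}\Big)^{1/r}\le r-r\gamma^{1/r}=1.\qquad∎$$

**Lemma 3.** *Let $\bar q\in C$, and let $\psi_1,\dots,\psi_k$ be linear functionals. Some $q\in C_k$ satisfies $\psi_j(q)=\psi_j(\bar q)$ for $j<k$ and $\psi_k(q)\ge\psi_k(\bar q)$.*

*Proof.* Write $\bar q=\sum_i\bar\mu_ip_i$ with $p_i\in P_i$. Maximize $\psi_k(\sum_i\mu_ip_i)$ over $\mu\ge0$, subject to $\sum_i\mu_i=1$ and the $k-1$ stated equalities. The feasible polytope contains $\bar\mu$. An optimal vertex has at most $k$ positive coordinates. ∎

### A.II: Staircases

For nonincreasing $h:[0,1]\to[0,1]$ and thresholds $0=t_0\le t_1\le\dots\le t_k\le1$, let
$$\mathcal A_h(t_1,\dots,t_k)=\sum_{j=1}^k(t_j-t_{j-1})h(t_j).$$
This is the area of the union of the rectangles $[0,t_j]\times[0,h(t_j)]$.

Set $m(x)=0$ for $x<0$. Conditioning on the first draw gives
$$m(x)=1+\int_{x-1}^xm(y)\,dy\qquad(x\ge0).\tag{2}$$
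Thus $m(0)=1$, $m$ is continuous on $[0,\infty)$, and $m'(x)=m(x)-m(x-1)$ at positive nonintegers. This derivative is at least $1$, because exceeding $x$ takes at least one more draw than exceeding $x-1$. Solving it on successive unit intervals gives the values in Section 4.1.

Let $M=m(k)$. Define $h^*=1$ on $[0,1/M]$, and
$$h^*\big(m(x)/M\big)=m(k-x)/M\qquad(0\le x\le k).$$
This function is continuous, positive, and strictly decreasing on $[1/M,1]$. The next lemma is Diamond's (1982) game in the form we need.

**Lemma 4.** *(a) For every nonincreasing $h:[0,1]\to[0,1]$, some $k$ thresholds give $\mathcal A_h\ge\int_0^1h-1/M$.*

*(b) All choices of $k$ thresholds give $\mathcal A_{h^*}\le\int_0^1h^*-1/M$.*

*Proof.* (a) Draw $U$ uniformly from $(0,1)$ and take
$$t_j=m(j-1+U)/M.\tag{3}$$
First let $h$ be the indicator of an initial interval of length $z$. Then $\mathcal A_h$ is the largest threshold in that interval, or $0$ if there is none. If $z<1/M$, it is $0$. If $z=m(x)/M$ with $x\in[0,k]$, it almost surely equals $m(Y)/M$, where $Y$ is the point of $U+\mathbb Z$ in $(x-1,x]$. Since $Y$ is uniform on that interval, (2) gives $\mathbb E[\mathcal A_h]=z-1/M$.

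For general $h$, let $z(y)$ be the length of $\{h>y\}$. By linearity,
$$\mathbb E[\mathcal A_h]=\int_0^1h-\int_0^1\min\{z(y),1/M\}\,dy.\tag{4}$$
This proves (a).

(b) For $h^*$, the last integral in (4) equals $1/M$. It therefore suffices to show that every choice in (3) maximizes $\mathcal A_{h^*}$.

Raising a threshold below $1/M$ to $1/M$ enlarges its rectangle. So assume $t_j=m(x_j)/M$ with $0\le x_1\le\dots\le x_k\le k$. Put $b(x)=m(k-x)$. At nonintegers in $(0,k)$ we have $b'(x)=b(x+1)-b(x)\le0$. Define
$$\Phi(y)=\int_0^yb(z+1)m'(z)\,dz,\qquad H_0(y)=m(y)b(y)-\Phi(y),$$
$$H(x,y)=\big(m(y)-m(x)\big)b(y)-\Phi(y)+\Phi(x).$$
Telescoping gives
$$M^2\mathcal A_{h^*}=H_0(x_1)+\sum_{j=2}^kH(x_{j-1},x_j)+\Phi(x_k).\tag{5}$$
These functions are Lipschitz for arguments in $[0,k]$. At noninteger arguments,
$$H_0'(y)=b'(y)m(y-1),$$
$$\partial_xH=m'(x)\big(b(x+1)-b(y)\big),\qquad\partial_yH=b'(y)\big(m(y-1)-m(x)\big).$$

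The function $H_0$ is nonincreasing and is constant on $[0,1]$. The function $\Phi$ is nondecreasing and is constant on $[k-1,k]$. If $k\ge2$, the partial derivatives show that $H(x,x+1)$ is constant on $[0,k-1]$. Their signs give $H(x,y)\le H(x,x+1)$ when $x\le k-1$, and $H(x,y)\le H(y-1,y)$ when $y\ge1$. Every pair $x\le y$ falls under one of these two cases.

Hence $x_j=j-1+U$ maximizes every term of (5) simultaneously. ∎

### A.III: Constructing Societies

**Lemma 5.** *Let $g$ be a weighting function with $g(1)=1$ and $g(v)\le Kv$. For every $\varepsilon>0$, there is a jointly convex monotone penalty, finite only when $p\le Kq$, for which*
$$\rho_g-\varepsilon\log K\le\rho\le\rho_g.$$

*Proof.* Let
$$\mathcal D=\{(p,q):p(A)\le g(q(A))\text{ for all }A\subseteq S\}.$$
Set $c(p,q)=\varepsilon R(p\|q)$ on $\mathcal D$ and $c=\infty$ elsewhere. The set $\mathcal D$ is closed and convex. It contains the diagonal because $g(v)\ge v$, and its members satisfy $p\le Kq$.

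The set is also preserved by garbling. Given $(p,q)\in\mathcal D$, a stochastic matrix $\Gamma$, and an event $A$, put $a(s)=\sum_{s'\in A}\Gamma(s,s')$. Jensen's inequality gives
$$(p\Gamma)(A)=\int_0^1p(a\ge y)\,dy\le\int_0^1g\big(q(a\ge y)\big)\,dy\le g\big((q\Gamma)(A)\big).$$
Since $R$ is a jointly convex monotone penalty, so is $c$.

On $\mathcal D$ we have $T_p\le g(T_q)$, so $\rho\le\rho_g$. Conversely, take $p(s)=\int_{I_q(s)}g'$, with $I_q(s)$ as in Lemma 1. Since $g'$ is nonincreasing, $(p,q)\in\mathcal D$. Moreover, $T_p=g(T_q)$ and $R(p\|q)\le\log K$. This gives the lower bound. ∎

**Lemma 6.** *Let $0<t_1<\dots<t_n=1$ and $1=h_1>\dots>h_n>0$. Let $\mathcal A(J)$ be the area of $\bigcup_{j\in J}[0,t_j]\times[0,h_j]$. For every $\varepsilon>0$, there is a simple problem with $n+1$ states and beliefs $p_1,\dots,p_n$ such that, for all nonempty $J$,*
$$\Big|\max_{q\in\operatorname{co}\{p_j:j\in J\}}\rho(q)-\mathcal A(J)\Big|\le\varepsilon.$$

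*Proof.* Take states $0,\dots,n$ with $L(0)=0$ and $L(j)=t_j$. For $\delta\in(0,1)$, let $p_j$ put probability $\delta^j$ on state $j$ and the rest on state $0$. With $h_{n+1}=0$, define
$$g(v)=\sum_{i=1}^n(h_i-h_{i+1})\min\{1,nv/\delta^i\}.$$
This function satisfies Lemma 5 with $K=n/\delta^n$.

Fix $J$ and $t\in(0,1]$. If no $j\in J$ has $t_j\ge t$, every mixture over $J$ has $T_q(t)=0$. Otherwise, let $j$ be the least such index, so the union of rectangles has height $h_j$ at $t$. Every mixture over $J$ has $T_q(t)\le\delta^j$, and hence $g(T_q(t))\le h_j+n\delta$. The uniform mixture over $J$ has $T_q(t)\ge\delta^j/n$, and hence $g(T_q(t))\ge h_j$.

The maximum of $\rho_g$ over mixtures of $J$ therefore lies between $\mathcal A(J)$ and $\mathcal A(J)+n\delta$. Choose $\delta\le\varepsilon/n$, and apply Lemma 5 with error at most $\varepsilon$. ∎

## Appendix B: Proofs for the Main Text

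In the upper bounds for Theorems 1–3, $(\bar p,\bar q)$ is a worst-case pair and $g$ comes from Lemma 1.

### Proof of Theorem 1

(i) Write $\bar q=\sum_i\mu_ip_i$ with $p_i\in P_i$, and set $h_i=g\circ T_{p_i}$. Then $g\circ T_{\bar q}\le\max_ih_i$. The values of $L$ divide $(0,1]$ into at most $|S|-1$ intervals on which all the $h_i$ are constant. Hence $r$ of these functions suffice to attain their pointwise maximum. Lemmas 1 and 2 give $G_1\le(1-1/r)^r$.

If $r=n$, then $G_r=0$ by definition. Otherwise, apply Lemma 3 to the functionals $q\mapsto T_q(t)$ at the positive values of $L$. It gives $q\in C_r$ with $T_q\ge T_{\bar q}$ everywhere. By Lemma 1, $\rho(q)\ge\rho(\bar q)$.

(ii) Let $a=1-1/r$. Apply Lemma 6 to $r$ individuals, with $t_j=a^{r-j}$ and $h_j=a^{j-1}$. Each rectangle has area $a^{r-1}$. Their union has area
$$a^{r-1}+(r-1)(1-a)a^{r-1}=a^{r-1}+a^r.$$
Omitting rectangle $j$ loses area $(t_j-t_{j-1})(h_j-h_{j+1})>0$, where $t_0=h_{r+1}=0$. A sufficiently small error in Lemma 6 gives both claims. To reach the prescribed $n$ and $|S|$, duplicate individuals or add states of probability zero. Lemma 5 applies on the enlarged state space. ∎

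### Proof of Theorem 2

Let $h=g\circ T_{\bar q}$, and choose thresholds by Lemma 4(a). Lemma 3 gives $q\in C_k$ with $T_q(t_j)\ge T_{\bar q}(t_j)$ for every $j$. For $t\in(t_{j-1},t_j]$, it follows that $g(T_q(t))\ge h(t_j)$. Thus
$$\rho_g(q)\ge\mathcal A_h\ge\rho_g(\bar q)-1/M.$$
Lemma 1 gives $G_k\le1/M$.

For sharpness, apply Lemma 6 to a grid $1/M=t_1<\dots<t_n=1$ with $h_j=h^*(t_j)$. As the mesh tends to zero, $\mathcal A(\{1,\dots,n\})$ tends to $\int_0^1h^*$. By Lemma 4(b), $\mathcal A(J)\le\int_0^1h^*-1/M$ whenever $|J|\le k$. Letting the error in Lemma 6 tend to zero completes the proof. ∎

### Proof of Theorem 3

*Upper bound.* Let $\Lambda=\log(1+K)$. Theorem 2 gives $G_k\le1/(2k)$, which suffices when $k<12\Lambda$. Assume $k\ge12\Lambda$, and put
$$N=\lfloor k/6\rfloor\ge k/12\ge\Lambda,\qquad\eta=e^{\Lambda/N}-1\le2\Lambda/N.$$
Choose the worst-case pair with $\bar p\le K\bar q$. Let $\omega$ be the measure on $(0,1)$ that assigns to each kink of $g$ its drop in slope. Its total mass is at most $K$, and $\int y\,d\omega(y)=g(1)-g'(1-)\le1$. Hence
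$$\int(y+1/K)\,d\omega(y)\le2.\tag{6}$$

The function $T=T_{\bar q}$ is a nonincreasing left-continuous step function. Divide $[0,\Lambda]$ into $N$ equal intervals, and partition $(0,1]$ according to which of them contains $\log(1+KT)$. Also cut $(0,1]$ at the multiples of $1/N$. This gives at most $2N-1$ cells $(a,b]$, each of length at most $1/N$. On a cell, the extreme values $v=T(b)$ and $w=T(a+)$ satisfy
$$w-v\le\eta(v+1/K).$$

For each cell, consider the three linear functionals $T_q(b)$, $T_q(a+)$, and $\int_a^bT_q$. There are at most $6N-3<k$ in total. By Lemma 3, some $q\in C_k$ matches $\bar q$ on all of them.

On each cell, $T$ and $T_q$ now take values in $[v,w]$ and have equal integrals. If $v=w$, they coincide there. Otherwise, subtract the linear function $y\mapsto g'(w-)y$ from $g$. This does not change $\int_a^b[g(T)-g(T_q)]$, and the resulting function varies by at most $(w-v)\,\omega((v,w))$ on $[v,w]$. Therefore
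$$\int_a^b\big[g(T)-g(T_q)\big]\le\frac\eta N\int_{(v,w)}(y+1/K)\,d\omega(y).$$
The intervals $(v,w)$ of different cells are disjoint. Summing and using (6) and Lemma 1,
$$G_k\le2\eta/N\le4\Lambda/N^2\le576\Lambda/k^2.$$

*Lower bound.* Put
$$n=2k+1,\qquad\theta=\min\Big\{1,\frac{\log(1+K/2)}n\Big\},\qquad B=2(e^{n\theta}-1).$$
Then $2\le B\le K$ and $1\le\log(1+B)\le2n\theta$. The weighting function $g(v)=\log(1+Bv)/\log(1+B)$ satisfies $g(1)=1$ and $g(v)\le Kv$.

Take states $0,\dots,n$ with losses $t_0=0$ and $t_j=\frac12+\frac{j-1}{4k}$ for $j\ge1$. Define $Y=e^{(n+1-j)\theta}$ on $(t_{j-1},t_j]$, and set
$$T=\frac{Y-1}B,\qquad\beta_j=\frac{\int_0^1T/Y}{\int_0^{t_j}1/Y}.$$
The numerator of $\beta_j$ is at most $e^{-n\theta}/2$, and its denominator is at least this number. So $0<\beta_j\le1$. Let $p_j$ put probability $\beta_j$ on state $j$ and the rest on state $0$.

The decreasing step function $T$ is a nonnegative combination of the functions $T_{p_j}$ on $(0,1]$. Since $\int T_{p_j}/Y=\int T/Y>0$ for each $j$, the coefficients sum to one. Hence $T=T_{q^*}$ for some $q^*\in C$.

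For any $q\in C$, the function $Z=(1+BT_q)/Y$ has integral $1$. Consequently,
$$\rho_g(q^*)-\rho_g(q)=\frac1{\log(1+B)}\int_0^1(Z-1-\log Z).\tag{7}$$
The integrand is nonnegative.

A committee of at most $k$ omits at least $k$ of the indices $1,\dots,2k$. For each such index $j$, its tail $T_q$ is constant on the window $(t_j-\frac1{8k},t_j+\frac1{8k}]$. These windows are disjoint. On the two halves of a window, $Z$ takes values $z$ and $ze^\theta$. The sum of the two values of the integrand is minimized at $z=2/(1+e^\theta)$, where it equals $2\log\cosh(\theta/2)$. This is at least $\theta^2/5$ for $\theta\le1$.

Thus, for every $q\in C_k$, expression (7) is at least
$$\frac1{2n\theta}\cdot k\cdot\frac1{8k}\cdot\frac{\theta^2}5=\frac\theta{80n}\ge\frac\tau{1440}.$$
The last inequality uses $n\le3k$ and $2\log(1+K/2)\ge\log(1+K)$. Lemma 5, with a sufficiently small error, gives the required problem. ∎

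### Proof of Theorem 4

We use the standard dual formula (Ben-Tal and Teboulle, 2007; Mudekereza, 2025, Observation 1). With $\ell(y)=\sup_{z\ge0}\{yz-\phi(z)\}$, it states that, for $x\in\mathbb R^S$,
$$\max_p\{\mathbb E_p[x]-D_\phi(p\|q)\}=\min_{t\in\mathbb R}\{t+\mathbb E_q[\ell(x-t)]\}.\tag{8}$$
Our assumptions on $\phi$ make $\ell$ finite, convex, nondecreasing, and continuously differentiable. Also $\ell(0)=0$ and $\ell'(0)=1$, and $\ell'$ has limits $0$ and $\infty$ at the two ends of the line. A number $t$ is a minimizer in (8) exactly when $\mathbb E_q[\ell'(x-t)]=1$.

(i) Absorb $\lambda/\sigma(f)$ into $\phi$. Let $\bar q$ maximize $\rho$ on $C$, and let $\bar t$ be a minimizer in (8) for $x=L$ and $q=\bar q$. Lemma 3 gives $q\in C_2$ with
$$\mathbb E_q[\ell'(L-\bar t)]=1,\qquad\mathbb E_q[\ell(L-\bar t)]\ge\mathbb E_{\bar q}[\ell(L-\bar t)].$$
So $\bar t$ is also a minimizer for $q$, and $\rho(q)\ge\rho(\bar q)$. Hence $G_2=0$. Applying Theorem 1 to the at most two individuals used by $q$ gives $G_1\le1/4$.

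(ii) For $K>1$, take $\lambda=1$ and $\phi(z)=K^{-2}(z-1)^2+(z-K)_+$. Use three states with losses $0$, $1/2$, and $1$. Let $p_1$ be sure of loss $1/2$, so $\rho(p_1)=1/2$. Let $p_2$ give loss $1$ probability $1/(2K)$ and loss $0$ the rest. A model $p\ll p_2$ that gives loss $1$ probability $y$ has penalty at least $(y-1/2)_+$. Hence $\rho(p_2)\le1/2$.

Let $q=p_1/K+(1-1/K)p_2$. Let $p$ give loss $1$ probability $(1-1/K)/2$ and loss $1/2$ the rest. Then $p\le Kq$, so $D_\phi(p\|q)\le1/K$. Since $\mathbb E_p[L]=3/4-1/(4K)$, we obtain $G_1\ge1/4-5/(4K)$. Let $K\to\infty$.

(iii) For $c=\lambda R$, welfare under $q$ is $-\lambda\log\mathbb E_q[e^{-u_0(f)/\lambda}]$. This is a monotone function of a linear functional of $q$, so $G_1=0$, as in Mudekereza's Proposition 2.

Conversely, suppose $G_1$ always vanishes. Fix $x_1<0<x_2$ with $\ell'(x_1)<1<\ell'(x_2)$, and let $x_3$ be arbitrary. The range of $u_0$ contains an interval. For small $\lambda$, there is therefore a policy with $u_0(f(s))=b-\lambda x_s$ on three states, for some constant $b$. Under any belief supported on these states, welfare is $b$ minus $\lambda$ times (8).

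Choose such a belief $q$, positive on all three states, with $\mathbb E_q[\ell'(x)]=1$. Suppose the vector $(\ell'(x_s))_s$ is not in the span of $(1,1,1)$ and $(\ell(x_s))_s$. Then some $v\in\mathbb R^3$ is orthogonal to the latter two vectors but not to the first. For small $\varepsilon>0$, both $q^\pm=q\pm\varepsilon v$ are beliefs.

At $t=0$, the objective on the right of (8) has the same value for $q$, $q^+$, and $q^-$. This $t$ is a minimizer for $q$ but for neither $q^+$ nor $q^-$. Thus both $q^+$ and $q^-$ give strictly higher welfare than their midpoint. Assigning $q^+$ to one individual and $q^-$ to the others contradicts $G_1=0$.

It follows that $\ell'(x_s)=\alpha+\beta\ell(x_s)$ for $s=1,2,3$. Since $\ell(x_1)\le0<\ell(x_2)$, the first two equations determine $\alpha$ and $\beta>0$. As $x_3$ was arbitrary, $\ell'=\alpha+\beta\ell$ on $\mathbb R$. The conditions at zero give $\ell(y)=(e^{\beta y}-1)/\beta$. Taking conjugates, $\phi(z)=(z\log z-z+1)/\beta$. ∎
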